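# Broyden's method almost never converges linearly on a generic C¹ system of two or more equations

Claude

*Autonomous unpublished manuscript*

We consider Broyden's method, with unit steps and no safeguards, for $n\ge2$ equations whose Jacobian is continuous but need not be Hölder continuous. Fix any distribution of the initial data, possibly using the exact initial Jacobian, and any sequence $a_k\to0$. For a residual set of $C^1$ functions, the method has probability zero of reaching a solution or of converging to one with error $O(a_k)$. It also has probability zero of converging with bounded inverse matrices. Moreover, every zero of a generic function is surrounded by arbitrarily small shells from which the method, started with the exact Jacobian, breaks down or is thrown arbitrarily far away. The first result extends to strongly monotone complementarity problems with a strictly positive solution.

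*Key words:* Broyden's method, quasi-Newton methods, local convergence, Baire category, nonlinear complementarity problems.

## 1. Introduction

This paper asks what remains of the convergence theory of Broyden's method [3] when the Jacobian is only continuous. Continuity is enough for Newton's method to converge locally and q-superlinearly at a nonsingular zero. The classical quasi-Newton theorems of Broyden, Dennis and Moré [4] and Dennis and Walker [5] assume Hölder continuity at the zero. Ip and Kyparisis [8], working with B-differentiable equations, removed that assumption from the general convergence theorems. They kept a Lipschitz condition in their theorem on Broyden's method [8, Theorem 4.1], where it supplies the bounded deterioration property. Recent explicit rates also use a Lipschitz condition [10].

There are reasons to expect that this condition affects only the rate, or only exceptional starting points. Griewank [7] proved r-superlinear convergence of the BFGS method on uniformly convex problems whose gradient is Lipschitz and strictly differentiable at the solution. An [2] obtains q-superlinear convergence of a BFGS scheme under a square-Dini condition. Broyden's matrices can become singular [12], but for an affine system this happens only on a null set of initial data. In the experiments of [8], too, the method converged from nearly every starting point tried.

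We show that this expectation is wrong in every dimension $n\ge2$. Our two main results concern a generic $C^1$ function, in the sense of Baire category.

(i) For almost all initial data, Broyden's method neither reaches a zero nor converges to one at a rate prescribed in advance, however slow (Theorem 5.1). The distribution of the data is arbitrary but fixed, and the initial matrix may be the exact Jacobian.

(ii) Around each zero there are arbitrarily small shells, filling almost the whole of the corresponding balls, from every point of which the method with exact initial Jacobian breaks down or leaves any prescribed ball (Theorem 5.2).

The functions in question include diffeomorphisms arbitrarily close to the identity. On these, Newton's method converges from every starting point, and so does the iteration that keeps the matrix $I$ and never updates it.

The results concern the unmodified method in exact arithmetic. They do not exclude runs that converge more slowly than the prescribed rate while the inverse matrices are unbounded.

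Counterexamples for quasi-Newton methods are usually built by prescribing one trajectory and interpolating it, as in [11]. We use this device too. The new difficulty is that a single trajectory ending at a singular matrix says nothing about typical initial data. Most trajectories must be made to follow it, and their matrix deviations must decrease faster than their distance to the solution. We achieve this with two constructions. One uses Gay's finite termination theorem [6] to bring most trajectories to a common point with nearly exact matrices. The other synchronizes them at a doubly exponential rate, while their distance to the solution decreases only geometrically.

Section 2 collects basic properties of the method. Section 3 contains the synchronization argument for nearly exact matrices, and Section 4 treats arbitrary matrices. The main theorems are proved in Section 5 and applied to complementarity problems in Section 6.

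## 2. Broyden's method

In this section we fix terminology and describe how an equation will be modified near a zero. Throughout, $n\ge2$. The symbol $\|\cdot\|$ denotes the $l_2$ vector or matrix norm, $\|\cdot\|_F$ the Frobenius norm, and $e_i$ the $i$th unit vector. We fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ with $\chi(x)=1$ for $\|x\|\le1$, $\chi(x)=0$ for $\|x\|\ge2$, and $\|\nabla\chi\|\le2$.

**Definition 2.1.** Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The *run* for $F$ from $(x_0,B_0)$ is generated by

$$s_k=-B_k^{-1}F(x_k),\qquad x_{k+1}=x_k+s_k, \tag{2.1}$$

$$B_{k+1}=B_k+F(x_{k+1})s_k^T/\|s_k\|^2. \tag{2.2}$$

The run *breaks down* at $k$ if $B_k$ is singular. It *terminates* at $k$ if $B_k$ is nonsingular and $F(x_k)=0$. If neither ever happens, it is *infinite*.

With $y_k=F(x_{k+1})-F(x_k)$ we have $F(x_{k+1})=y_k-B_ks_k$, so (2.2) is the usual update. We use three elementary facts.

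First, if $K$ steps can be carried out, then this remains true under small changes of $(x_0,B_0)$ and uniformly small changes of $F$, and the resulting iterates and matrices vary continuously.

Second, if $J$ is nonsingular and $t>0$, the substitution $(x,B)\mapsto(c+tx,JB)$ carries runs for $G$ to runs for $tJG((\cdot-c)/t)$.

Third, for any matrix $J$ we have the standard identity (see [4])

$$\|B_{k+1}-J\|_F^2=\|B_k-J\|_F^2-\frac{\|(B_k-J)s_k\|^2}{\|s_k\|^2}+\frac{\|y_k-Js_k\|^2}{\|s_k\|^2}. \tag{2.3}$$

It holds because $B_{k+1}s_k=y_k$ and $B_{k+1}=B_k$ on $s_k^\perp$.

The following theorem is due to Gay.

**Theorem 2.1** [6]. *If $F$ is affine with nonsingular Jacobian, then every run that does not break down terminates after at most $2n$ steps.* □

The next lemma shows that a perturbation can remove a breakdown only by producing a long step.

**Lemma 2.1.** *Suppose that a run for $F$ breaks down at $K\ge1$. Then there is a unit vector $\ell$ such that $\ell^TF(x_K)\ne0$ and*

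$$|\ell^T\tilde f|\le\|\tilde B-B_K\|\,\|\tilde B^{-1}\tilde f\| \tag{2.4}$$

*for all vectors $\tilde f$ and nonsingular matrices $\tilde B$. Consequently, for any $R$, every run whose function and initial data are sufficiently close to the given ones either breaks down or has an iterate of norm greater than $R$.*

**Proof.** Choose $\ell$ with $\ell^TB_K=0$. If $\ell^TF(x_K)=0$, then (2.2) gives $\ell^TB_{K-1}=0$, which is impossible. Inequality (2.4) follows from $\ell^T\tilde f=\ell^T(\tilde B-B_K)\tilde B^{-1}\tilde f$. Applied at index $K$ of the perturbed run, it shows that the next step, if defined, tends to infinity as the perturbation tends to zero. □

**Definition 2.2.** A *model of radius $\rho$* is a $C^\infty$ function $G:\mathbb R^n\to\mathbb R^n$ such that $G(x)=x$ for $\|x\|\ge\rho$ and

$$\operatorname{dev}G:=\sup_x\|\nabla G(x)-I\|<1.$$

It *ejects a matrix $B$ beyond $L$* if the run for $G$ from $(0,B)$ breaks down or reaches an iterate of norm greater than $L$, and stays in the ball $\|x\|\le\rho$ until this happens.

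A model is a diffeomorphism, so it has exactly one zero. It also satisfies $\|G(x)-x\|\le\rho$.

Suppose that $F(x)=J(x-x^*)$ near $x^*$, with $J$ nonsingular. For small $t>0$, the *insertion of $G$ at scale $t$* is

$$F^t(x)=\begin{cases}tJG((x-x^*)/t)&\text{if }\|x-x^*\|\le t\rho,\\ F(x)&\text{otherwise.}\end{cases}$$

The difference $F^t-F$ is smooth, and

$$\|F^t-F\|\le t\rho\|J\|,\qquad \|\nabla(F^t-F)\|\le\|J\|\operatorname{dev}G. \tag{2.5}$$

If $F$ is itself a model, then

$$1+\operatorname{dev}F^t\le(1+\operatorname{dev}F)(1+\operatorname{dev}G). \tag{2.6}$$

**Lemma 2.2.** *Suppose that a run for $F$ terminates at $x_K=x^*$, where $K\ge1$, and that $\|x_k-x^*\|\ge d>t\rho$ for $k<K$. Then the run for $F^t$ from the same data has the same iterates $x_0,\dots,x_K$, and its $K$th matrix $B^t$ satisfies*

$$\|J^{-1}B^t-J^{-1}B_K\|\le t\rho/d.$$

*Its subsequent iterates are the images under $x\mapsto x^*+tx$ of those of the run for $G$ from $(0,J^{-1}B^t)$, up to and including the first one outside $\|x\|\le\rho$. Inside that ball the two runs break down or terminate together.*

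**Proof.** The function is unchanged at $x_0,\dots,x_{K-1}$. Hence

$$B^t-B_K=tJG(0)s_{K-1}^T/\|s_{K-1}\|^2,$$

and $\|s_{K-1}\|\ge d$. The remaining assertions follow from the invariance noted above. □

## 3. Ejection of nearly exact matrices

In this section we construct models that eject all matrices near $I$. The neighborhood of $I$ must not depend on the ejection distance, since the models will be inserted at arbitrarily small scales.

A *pattern* is a finite sequence $(f_k,B_k,A_k)$ such that, at every index except the last, $f_k\ne0$, $B_k$ is nonsingular, and

$$B_{k+1}=B_k+f_{k+1}s_k^T/\|s_k\|^2,\qquad s_k:=-B_k^{-1}f_k. \tag{3.1}$$

The vector $f_k$ and the matrix $A_k$ will be the value and the Jacobian of a function that is affine near the $k$th iterate. A nearby run, displaced by $\xi_k$ at that iterate, then obeys

$$\begin{aligned}\tilde f_k&=f_k+A_k\xi_k,&\tilde s_k&=-\tilde B_k^{-1}\tilde f_k,\\ \xi_{k+1}&=\xi_k+\tilde s_k-s_k,&\tilde B_{k+1}&=\tilde B_k+\tilde f_{k+1}\tilde s_k^T/\|\tilde s_k\|^2.\end{aligned} \tag{3.2}$$

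These relations are preserved when all vectors are multiplied by a common positive factor. We call an index $k$ *$\delta$-small* if

$$\|f_{k+1}\|\le\delta\|f_k\|,\qquad\|s_k+f_k\|\le\delta\|f_k\|,\qquad\|A_k-I\|\le\delta.$$

The first lemma provides a pattern that leads from the identity to a singular matrix.

**Lemma 3.1.** *For every $\delta>0$ there is a pattern with indices $0,\dots,K+1$, with $f_0=e_1$, $B_0=I$ and all $A_k=I$, such that every $k<K$ is $\delta$-small, $B_{K+1}$ is singular, and*

$$f_{K+1}=f_K+s_K,\qquad\|f_{K+1}\|\le\delta\|f_{K-1}\|.$$

**Proof.** All vectors will lie in the span of $e_1,e_2$, and all matrices will be the identity on its orthogonal complement. Writing $H_k=B_k^{-1}$, we use the product form of (3.1) (see [9]):

$$H_{k+1}=(I+s_{k+1}s_k^T/\|s_k\|^2)H_k. \tag{3.3}$$

Any nonzero steps for which these factors are nonsingular define a pattern through $f_k=-B_ks_k$.

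Let $0<\tau\le1/8$, and put

$$v_\pm=e_1\pm\tau e_2,\qquad b=\frac{\tau}{1+\tau+\tau^3},\qquad c=-\frac{2\tau}{1+2\tau}.$$

Starting with $s_0=-e_1$, take steps parallel to $v_+,v_-,e_1$ in cyclic order. Choose their signed lengths so that the factors in (3.3) are successively

$$I+\tau v_+e_1^T,\qquad I+bv_-v_+^T,\qquad I+ce_1v_-^T.$$

Each rank-one term has norm at most $3\tau$, so $\|s_{k+1}\|\le3\tau\|s_k\|$. The three factors act as follows:

$$e_1\mapsto(1+\tau,\tau^2)\mapsto(1+2\tau,0)\mapsto e_1,$$

$$e_2\mapsto e_2\mapsto(b\tau,q)\mapsto(h_1,q),$$

where $q=1-b\tau^2$ and $h_1=b\tau(3+2\tau)/(1+2\tau)$. Therefore

$$H_{3j}=\begin{pmatrix}1&h_j\\0&q^j\end{pmatrix},\qquad h_j=\frac{3+2\tau}{\tau(1+2\tau)}(1-q^j).$$

The numbers $h_j$ increase, by less than $1$ at a time, to a limit greater than $1/\tau$. Stop at the first $j$ with $h_j\ge3$. Then $h_j\le4$ and $q^j\ge1-4\tau\ge1/2$.

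It follows that the matrices $B_{3i}$, $i\le j$, are bounded independently of $\tau$, and they fix $e_1$. Each intermediate $B_k$ differs from one of them by $O(\tau)$, and each step makes an angle of at most $\tau$ with the line spanned by $e_1$. Thus

$$\|s_k+f_k\|=\|(I-B_k)s_k\|=O(\tau)\|s_k\|\qquad(k\le3j),$$

with an absolute constant. Fix $\tau$ so small that the inequalities defining $\delta$-smallness hold whenever they involve only indices up to $3j$.

Let $K=3j+1$ and $s_K=\alpha\|s_{K-1}\|w$, where $\alpha>0$ and $w$ is a unit vector. Then $H_K=H_{3j}+O(\alpha)$, uniformly in $w$. The quantity $w^TH_{3j}w$ equals $1$ at $w=e_1$ and is at most $-1/2$ at $w=(e_1-e_2)/\sqrt2$. For small $\alpha$, continuity gives a $w$ with $w^TH_Kw=0$. With $f_{K+1}=f_K+s_K$ we obtain

$$\frac{\det B_{K+1}}{\det B_K}=1+\frac{s_K^TH_Kf_{K+1}}{\|s_K\|^2}=w^TH_Kw=0.$$

Both $\|f_K\|$ and $\|f_{K+1}\|$ are $O(\alpha)\|f_{K-1}\|$, so a small $\alpha$ gives the remaining inequalities. □

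The next lemma is the main step. We regard the Jacobians $A_k$ as feedback gains and choose them to annihilate every first-order deviation. The idea is that of deadbeat control by periodic output feedback; compare Aeyels and Willems [1].

**Lemma 3.2.** *For every $\delta>0$ there is a pattern with indices $0,\dots,P$ such that every $k<P$ is $\delta$-small,*

$$f_0=e_1,\quad f_P=\kappa e_1,\quad 0<\kappa<1,\quad B_0=B_P=I,\quad A_0=A_P,$$

*and the map*

$$\Pi:(\xi_0,\tilde B_0-I)\mapsto(\xi_P/\kappa,\tilde B_P-I)$$

*defined by (3.2) is smooth near $0$, with $\Pi(0)=0$ and $\nabla\Pi(0)=0$.*

**Proof.** *Step 1: rescaling.* For small $\tau>0$ write

$$f_k=\tau^ku_k,\qquad B_k=I+\tau E_k,\qquad H_k=B_k^{-1},\qquad A_k=(I+\tau M_k)^{-1},$$

and define $\tilde u_k,\tilde E_k,\tilde H_k$ in the same way. We call the matrices $M_k$ gains. Relation (3.1) becomes

$$E_{k+1}=E_k-u_{k+1}(H_ku_k)^T/\|H_ku_k\|^2, \tag{3.4}$$

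and the same relation holds with tildes. Since $\xi_k=\tau^k(I+\tau M_k)(\tilde u_k-u_k)$ and $I-H_k=\tau E_kH_k$, the equation for $\xi_{k+1}$ becomes

$$(I+\tau M_{k+1})(\tilde u_{k+1}-u_{k+1})=M_k(\tilde u_k-u_k)+\tilde E_k\tilde H_k\tilde u_k-E_kH_ku_k. \tag{3.5}$$

Equations (3.4) and (3.5) extend smoothly to $\tau=0$.

*Step 2: a periodic solution of (3.4).* Let $N=8n$ and $E_0=0$. For $\tau=0$ set

$$(u_{4i-4},u_{4i-3},u_{4i-2},u_{4i-1})=(e_i,e_i,e_i,-e_i),\qquad i=1,\dots,n,$$

and $u_{4n+k}=(-1)^ku_k$ for $0\le k\le4n$. Then $u_N=e_1$. The terms with indices $k$ and $4n+k$ cancel in $E_N=-\sum_{k<N}u_{k+1}u_k^T$, so $E_N=0$.

The derivative of $u\mapsto u/\|u\|^2$ at $u_k$ is $R_k=I-2u_ku_k^T$. A variation $w$ of $u_k$, where $0<k<N$, therefore changes $E_N$ to first order by

$$-wu_{k-1}^T-u_{k+1}(R_kw)^T.$$

Giving $u_{4i-3}$ and $u_{4i-2}$ the same variation $w$ changes $E_N$ by $-2we_i^T$. Hence the derivative of $E_N$ with respect to the vectors indexed by

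$$\mathcal I=\{4i-3,\ 4i-2\mid i=1,\dots,n\}$$

is onto $\mathbb R^{n\times n}$. By the implicit function theorem, these vectors can be adjusted smoothly with $\tau$ so that $E_N=0$ for all small $\tau$. Extend $(u_k,E_k)$ with period $N$.

*Step 3: annihilating one deviation.* Let $(w_k,D_k)$ be the first variation of $(\tilde u_k,\tilde E_k)$ about this periodic solution. We claim that there are $\tau_0>0$ and $C_0$ with the following property. For $0\le\tau\le\tau_0$ and any $(w_0,D_0)$, there are gains of norm at most $C_0$ such that

$$M_0=M_{3N}=(N+1)I,\qquad(w_{3N},D_{3N})=0. \tag{3.6}$$

First let $\tau=0$ and $(w_0,D_0)\ne0$. The variational equations are

$$\begin{aligned}w_{k+1}&=(M_k+E_k)w_k+D_ku_k,\\ D_{k+1}&=D_k-w_{k+1}u_k^T-u_{k+1}(R_kw_k)^T.\end{aligned} \tag{3.7}$$

Begin with all gains equal to $(N+1)I$. Each step of (3.7) is then injective. Indeed, $(w_{k+1},D_{k+1})=0$ gives $D_k=u_{k+1}(R_kw_k)^T$, and hence $(M_k+E_{k+1})w_k=0$. Since $\|E_{k+1}\|\le N$, this forces $w_k=0$ and $D_k=0$.

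If $w_1=\dots=w_N=0$, then $D_1=\dots=D_N$ and $D_1u_k=0$ for $1\le k<N$. These vectors span $\mathbb R^n$, so $(w_1,D_1)=0$, contrary to injectivity. Thus $w_j\ne0$ for some $j$ with $1\le j\le N$.

Keep the gains with index less than $j$. We can now obtain any prescribed nonzero vectors $w_{j+1},\dots,w_{3N-1}$ and any prescribed $w_{3N}$, by setting

$$M_k=-E_k+(w_{k+1}-D_ku_k)w_k^T/\|w_k\|^2,\qquad j\le k<3N. \tag{3.8}$$

The matrix $D_{3N}$ is an affine function of the prescribed vectors. By the computation in Step 2, it can be given any value by changing only the vectors indexed by $N+\mathcal I$. The same is true of $2N+\mathcal I$.

Set $w_{3N}=0$. The choices of $w_{j+1},\dots,w_{3N-1}$ that give $D_{3N}=0$ form a nonempty affine space. No $w_k$ vanishes identically on this space, because a change in $w_k$ can be compensated using one of the two index sets that does not contain $k$. A real affine space is not a finite union of proper affine subspaces. Hence some choice has all these $w_k$ nonzero, and (3.8) yields (3.6).

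Near this choice the gains (3.8) depend smoothly on the prescribed vectors, and $(w_{3N},D_{3N})$ is a surjective affine function of those vectors. The derivative of $(w_{3N},D_{3N})$ with respect to $M_1,\dots,M_{3N-1}$ is therefore onto. By the implicit function theorem, nearby gains achieve (3.6) for all nearby $(w_0,D_0)$ and all small $\tau$. Compactness of the unit sphere of initial variations, together with linearity, proves the claim.

*Step 4: annihilating all deviations.* Fix a small $\tau\in(0,\tau_0]$ and concatenate blocks of length $3N$. The gains agree at the junctions. In each block, use Step 3 to annihilate a nonzero vector in the range of the derivative accumulated so far, if there is one. Each such block lowers the rank. After $n+n^2$ blocks the derivative is zero.

Take $P=3N(n+n^2)$ and $\kappa=\tau^P$. The gains and the matrices $E_k$ are bounded independently of $\tau$, and $\|u_k\|\to1$ as $\tau\to0$. Hence all $k<P$ are $\delta$-small when $\tau$ is small enough. □

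We now combine the two patterns.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there are $\eta,\rho>0$ with the following property. For every $L$, some model $G$ of radius $\rho$ with $\operatorname{dev}G\le\varepsilon$ ejects beyond $L$ every matrix $B$ with $\|B-I\|\le\eta$.*

**Proof.** Let $\delta=\varepsilon/60$. Concatenate $m$ copies of the pattern of Lemma 3.2, scaled by $1,\kappa,\dots,\kappa^{m-1}$, and then the pattern of Lemma 3.1, scaled by $\kappa^m$. At the last junction use the matrix $A_0$ of Lemma 3.2. All indices below $Q=mP+K$ are $\delta$-small.

Define points by $x_Q=f_Q$ and $x_{k+1}=x_k+s_k$ for $0\le k\le Q$. Then $x_{Q+1}=f_{Q+1}$. Backward induction, using

$$\|x_k-f_k\|\le\|x_{k+1}\|+\|s_k+f_k\|,$$

gives $\|x_k-f_k\|\le3\delta\|f_k\|$. Put

$$G_0(x)=x+\sum_{k<Q}\chi\!\left(\frac{4(x-x_k)}{\|f_k\|}\right)\big[f_k-x_k+(A_k-I)(x-x_k)\big].$$

The $k$th term is supported in the shell $\|f_k\|/3\le\|x\|\le2\|f_k\|$. These shells are disjoint, so

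$$\|\nabla G_0-I\|\le\delta+8(3\delta+\delta/2)\le\varepsilon/2.$$

Moreover, $G_0(x_k+\xi)=f_k+A_k\xi$ for $\|\xi\|\le r_k$, where $r_k=\|f_k\|/4$ for $k<Q$ and $r_Q=r_{Q+1}=\|f_{Q-1}\|/4$. Thus the run from $(x_0,B)$ is described by (3.2), with $\xi_0=0$ and $\tilde B_0=B$, as long as $\|\xi_k\|\le r_k$.

Measure a deviation $\sigma=(\xi,\tilde B-I)$ by the larger of the norms of its components. Choose $\eta>0$ so that, whenever $\|\sigma\|\le\eta$,

$$\|\Pi(\sigma)\|\le\|\sigma\|^2/(2\eta),$$

and (3.2), started from $\sigma$ along either unscaled pattern, is defined up to the last index and respects the corresponding bounds $r_k$. This choice does not depend on $m$.

If $\|B-I\|\le\eta$, the rescaled deviation after the $m$ copies is at most $2\eta\,2^{-2^m}$. Since (3.2) depends smoothly on its initial data along the last pattern,

$$\|\tilde B_{Q+1}-B_{Q+1}\|+\kappa^{-m}\|\tilde f_{Q+1}-f_{Q+1}\|\le C\,2^{-2^m},$$

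with $C$ independent of $m$ and $B$. The singular matrix $B_{Q+1}$ and the vector $\kappa^{-m}f_{Q+1}$ do not depend on $m$. By (2.4), for large $m$ the run either breaks down at $Q+1$ or takes a step of length at least

$$c\,\kappa^m2^{2^m},$$

where $c>0$ is independent of $m$ and $B$. This quantity tends to infinity.

It remains to move the starting point to the origin. Let $\Lambda=8/\varepsilon$ and

$$G(x)=G_0(x+x_0)-(1-\chi(x/\Lambda))x_0.$$

Since $\|x_0\|\le2$, this is a model of radius $\rho=2\Lambda$ with $\operatorname{dev}G\le\varepsilon$. The translated iterates with indices up to $Q+1$ lie in $\|x\|\le4$, where $G(x)=G_0(x+x_0)$. For large $m$, therefore, $G$ ejects all the stated matrices beyond $L$. □

## 4. Ejection of arbitrary matrices

In this section we replace the neighborhood of $I$ in Theorem 3.1 by a set of nearly full measure. We let the run terminate at a zero, move that zero slightly, and repeat. Each repetition improves the matrix.

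**Lemma 4.1.** *There are an integer $m_0\ge1$ and an open set $\Omega\subset\mathbb R^n\times\mathbb R^{n\times n}$ with Lebesgue null complement such that, for $(p,B)\in\Omega$, the run for $F(x)=x$ from $(p,B)$ terminates at $m_0$. Its final matrix $T(p,B)$ is continuous on $\Omega$.*

**Proof.** Let $\Omega_k$ be the set of data for which $k$ steps can be carried out. On $\Omega_k$, both $x_k$ and $B_k$ are rational functions of $(p,B)$. Suppose that $\Omega_k$ is open with null complement, as is true for $k=0$.

The function $\det B_k$ is not identically zero, because $\|B-I\|_F<1$ implies $\|B_k-I\|_F<1$ by (2.3). If $x_k$ is not identically zero either, then $\Omega_{k+1}$ is again open with null complement. By Theorem 2.1 there is a first $m_0$ with $x_{m_0}\equiv0$. Take $\Omega=\Omega_{m_0}$. □

In the rest of this section, $\nu$ is a finite Borel measure on the nonsingular matrices.

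**Lemma 4.2.** *Let $0<\delta<1$ and $\delta_i=2^{-i}\delta$. There are vectors $p_i$ and matrices $Q_i$, $i\ge1$, with $\|p_i\|\le1$ and $\|Q_i-I\|\le\delta_i$, such that the maps $T_i(B)=T(p_i,Q_iB)$ have the following property. For $\nu$-almost every $B$, all the compositions $T_i\circ\dots\circ T_1(B)$ are defined, and they converge to $I$.*

**Proof.** Choose all $p_i$ and $Q_i$ independently and uniformly in the indicated balls. Fix a nonsingular matrix $B^0$, and put

$$C^i=Q_iB^{i-1},\qquad B^i=T(p_i,C^i).$$

Given the earlier choices, $(p_i,C^i)$ has a density. Hence the sequence is almost surely defined.

Let $b_i=\|B^i-I\|_F$. By (2.3),

$$b_i\le\|C^i-I\|_F\le b_{i-1}+\delta_i(b_{i-1}+\sqrt n),$$

so $b_i+\sqrt n\le e^\delta(b_0+\sqrt n)$. Put $W_i=I-(C^i)^{-1}$. Retaining the decrease in (2.3) at the first step, which is $-(C^i)^{-1}p_i$, gives

$$b_i^2\le b_{i-1}^2+c\,\delta_i-\frac{\|W_ip_i\|^2}{(1+\|W_i\|)^2\|p_i\|^2},$$

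where $c$ depends only on $b_0$ and $n$.

Given $W_i$, the expectation of $\|W_ip_i\|^2/\|p_i\|^2$ is $\|W_i\|_F^2/n$. Summing and taking expectations shows that

$$\sum_i\frac{\|W_i\|^2}{(1+\|W_i\|)^2}<\infty$$

almost surely. Thus $C^i\to I$, and so $B^i\to I$. By Fubini's theorem, one realization works for $\nu$-almost every $B^0$. □

The next lemma realizes these compositions by a single function.

**Lemma 4.3.** *Let $\varepsilon,\eta,\gamma\in(0,1)$. There are a model $G$ with $\operatorname{dev}G\le\varepsilon$, an integer $K\ge1$, and a compact set $\mathcal K$ of matrices such that:*

(1) *$G$ is affine near its zero, with Jacobian $J$;*

(2) *the complement of the interior of $\mathcal K$ has $\nu$-measure less than $\gamma$;*

(3) *for $B\in\mathcal K$, the run from $(0,B)$ terminates at $K$, and $\|J^{-1}B_K-I\|<\eta$.*

**Proof.** Apply Lemma 4.2 with $e^{11\delta}\le1+\varepsilon$. For an integer $N$, let $\mathcal V_N=\{B\mid\|B-I\|<\eta\}$ and define the open sets $\mathcal V_{i-1}=T_i^{-1}(\mathcal V_i)$. If $N$ is large, the complement of $\mathcal V_0$ has measure less than $\gamma$. Choose a compact set $\mathcal K\subset\mathcal V_0$ satisfying (2).

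For $\Lambda\ge4/\delta_i$ consider the model

$$Y_i(x)=x+\chi(x/\Lambda)\big[Q_i^{-1}(x+p_i)-x\big].$$

It satisfies

$$\operatorname{dev}Y_i\le5\|Q_i^{-1}-I\|+4/\Lambda\le11\delta_i.$$

Given a compact set $\mathcal C\subset\mathcal V_{i-1}$, take $\Lambda$ large. Then the runs for $Y_i$ from $(0,B)$, $B\in\mathcal C$, stay in $\|x\|\le\Lambda$, where $Y_i$ is affine. They terminate at index $m_0$, at the point $-p_i$, with final matrix $Q_i^{-1}T_i(B)$.

We now construct models $G_i$, affine near their zeros with Jacobians $J_i=Q_1^{-1}\cdots Q_i^{-1}$, such that every run from $(0,B)$, $B\in\mathcal K$, terminates at $im_0$ with

$$J_i^{-1}B_{im_0}\in\mathcal V_i. \tag{4.1}$$

Take $G_1=Y_1$, with $\mathcal C=\mathcal K$. Suppose that $G_{i-1}$ has been constructed. By continuity, its matrices (4.1) form a compact subset of $\mathcal V_{i-1}$, and the iterates preceding termination stay a positive distance from its zero. Let $\mathcal C\subset\mathcal V_{i-1}$ be a compact neighborhood of that subset. Insert the corresponding $Y_i$ into $G_{i-1}$ at a small scale. By Lemma 2.2, the result $G_i$ has the required property.

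Finally, (2.6) gives $\operatorname{dev}G_i\le e^{11\delta}-1\le\varepsilon$ for every $i$. Take $G=G_N$. □

**Theorem 4.1.** *Let $\varepsilon,\gamma\in(0,1)$. There are $\rho>0$ and an open set $\mathcal O$ of matrices, whose complement has $\nu$-measure less than $\gamma$, with the following property. For every $L$, some model of radius $\rho$ and deviation at most $\varepsilon$ ejects every $B\in\mathcal O$ beyond $L$.*

**Proof.** Apply Theorem 3.1 with $\varepsilon/3$, obtaining $\eta<1$ and $\rho_1$. Apply Lemma 4.3 with $\varepsilon/3$, $\eta$ and $\gamma$. Let $x^*$ be the zero of the resulting model $G$, and let $\mathcal O$ be the interior of $\mathcal K$.

By compactness and Lemma 2.2, there is a scale $t>0$ such that insertion of any model of radius $\rho_1$ gives $\|J^{-1}B^t-I\|\le\eta$ for all $B\in\mathcal K$. Choose $\rho$ so that the ball $\|x\|\le\rho$ contains the support of $G(x)-x$, the ball of insertion, and all the runs in Lemma 4.3. Neither $t$ nor $\rho$ depends on $L$.

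Now insert the model of Theorem 3.1 with ejection distance $(L+\|x^*\|)/t$. By Lemma 2.2, the result ejects every $B\in\mathcal O$ beyond $L$. By (2.6), its deviation is at most $(1+\varepsilon/3)^2-1\le\varepsilon$. □

## 5. Generic failure of Broyden's method

In this section we prove the main results. Let $X$ be the space of all $C^1$ functions $F:\mathbb R^n\to\mathbb R^n$, with the complete metric

$$d(F,G)=\min\Big\{1,\ \sup_x\big(\|F(x)-G(x)\|+\|\nabla F(x)-\nabla G(x)\|\big)\Big\}.$$

A subset is *residual* if it contains a countable intersection of open dense sets. By Baire's theorem, a residual set is dense.

An *initial datum* is a triple $z=(x_0,C,\beta)\in\mathbb R^n\times\mathbb R^{n\times n}\times\{0,1\}$. It specifies the run from $x_0$ with

$$B_0=C+\beta\nabla F(x_0).$$

Let $\mu$ be any $\sigma$-finite Borel measure on the initial data. Examples are Lebesgue measure on the pairs $(x_0,B_0)$, and Lebesgue measure on $x_0$ with $B_0=\nabla F(x_0)$ or with $B_0=I$.

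**Theorem 5.1.** *Let $n\ge2$, and fix $\mu$ and a positive sequence $a_k\to0$. Then every $F$ in a residual subset of $X$ has the following property. For $\mu$-almost every initial datum, the run does not terminate, and it is not an infinite run satisfying*

$$\|x_k-x^*\|=O(a_k)$$

*for a zero $x^*$ of $F$.*

**Proof.** We may replace $\mu$ by a finite measure with the same null sets. Replacing $a_k$ by $\sup_{j\ge k}a_j$, we may also assume that $a_k$ is nonincreasing.

For a positive integer $R$, let $S_R(F)$ be the set of data for which $|\det B_0|\ge1/R$, the run does not break down, and

$$\|x_k\|\le R,\qquad\|F(x_k)\|\le Ra_k,\qquad\|s_k\|\le Ra_k \tag{5.1}$$

whenever these quantities are defined. Every datum whose run terminates, or converges to a zero at the stated rate, belongs to some $S_R(F)$. It therefore suffices to show that

$$\mathcal U=\{F\in X\mid\mu(S_R(F))<\gamma\}$$

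is open and dense for every $R$ and every $\gamma\in(0,1)$.

*Openness.* The condition $z\notin S_R(F)$ persists under small changes of $(x_0,B_0)$ and uniformly small changes of $F$. For a violated inequality this follows from continuity. For a breakdown at a positive index it follows from Lemma 2.1. In particular, $S_R(F)$ is closed. If $F_j\to F$ in $X$, Fatou's lemma gives

$$\limsup_j\mu(S_R(F_j))\le\mu(S_R(F)).$$

Thus $\mathcal U$ is open.

*Density.* Start with any element of $X$. By Sard's theorem, after subtracting an arbitrarily small constant we may assume that its Jacobian is nonsingular at every zero. By avoiding countably many constants, we may also assume that $x_0$ is not a zero for $\mu$-almost every datum.

There are now finitely many zeros in $\|x\|\le R$. Near each such zero $x^*$, with Jacobian $J$, subtract

$$\chi((x-x^*)/r)\,[F(x)-J(x-x^*)].$$

This change tends to zero in $X$ as $r\to0$, and for small $r$ it leaves the set of zeros unchanged. It is therefore enough to approximate a function $F$ that has the two preceding properties and is affine near each zero in $\|x\|\le R$.

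For this $F$, every run with $z\in S_R(F)$ terminates. Otherwise, by (5.1), its accumulation points would lie in a finite set of zeros and its steps would tend to zero. It would converge to one of these zeros and eventually stay where $F$ is affine, contrary to Theorem 2.1.

For $z\in S_R(F)$ put $\hat B(z)=J^{-1}B_K$, where $B_K$ is the final matrix and $J$ is the Jacobian at the zero reached. This is a Borel function of $z$ with nonsingular values. Let $\nu$ be the image under $\hat B$ of the restriction of $\mu$ to $S_R(F)$. Apply Theorem 4.1 with $\nu$, $\gamma$ and an arbitrary $\varepsilon\in(0,1)$, obtaining $\rho$ and $\mathcal O$.

Define $F^t$ by inserting at scale $t$, at each zero in $\|x\|\le R$, the model with ejection distance $L=2R/t$. By (2.5), $F^t\to F$ uniformly as $t\to0$, and

$$d(F^t,F)\le(\varepsilon+t\rho)\max\|J\|. \tag{5.2}$$

Consider a datum $z$ for which $x_0$ is not a zero of $F$. Its initial matrix is the same for $F^t$ and $F$ when $t$ is small.

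If $z\notin S_R(F)$, then $z\notin S_R(F^t)$ for small $t$, by the persistence property above.

If $z\in S_R(F)$ and $\hat B(z)\in\mathcal O$, then Lemma 2.2 gives $J^{-1}B^t\in\mathcal O$ for small $t$. The run for $F^t$ then breaks down or reaches a point at distance greater than $tL=2R$ from $x^*$. Again $z\notin S_R(F^t)$.

By Fatou's lemma, along a sequence $t\to0$,

$$\limsup\mu(S_R(F^t))\le\mu\{z\in S_R(F)\mid\hat B(z)\notin\mathcal O\}<\gamma.$$

Since $\varepsilon$ in (5.2) is arbitrary, $\mathcal U$ is dense. □

The local theorems in [4, 5, 8] conclude that the iterates converge at least linearly and that the inverse matrices remain bounded. The following corollary excludes convergence with either property.

**Corollary 5.1.** *Let $n\ge2$ and fix $\mu$. For every $F$ in a residual subset of $X$ and $\mu$-almost every initial datum, the run does not terminate, does not converge r-linearly to a zero, and does not converge with $\sup_k\|B_k^{-1}\|<\infty$.*

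**Proof.** Take $a_k=1/(k+1)$ in Theorem 5.1. Only the last assertion needs an argument.

Suppose that an infinite run converges to $\bar x$, with $\|B_k^{-1}\|\le M$, and let $J=\nabla F(\bar x)$. Then $\|y_k-Js_k\|/\|s_k\|\to0$. Summing (2.3) and using $F(x_{j+1})=y_j-B_js_j$ gives

$$\sum_{j<k}\frac{\|F(x_{j+1})\|^2}{\|F(x_j)\|^2}\le M^2\sum_{j<k}\frac{\|F(x_{j+1})\|^2}{\|s_j\|^2}=o(k).$$

By the arithmetic–geometric mean inequality, $\|F(x_k)\|^{1/k}\to0$. Hence $F(\bar x)=0$ and

$$\|x_k-\bar x\|\le M\sum_{j\ge k}\|F(x_j)\|=O(a_k).$$

Such data form a null set by Theorem 5.1. □

Since residual sets are dense, the corollary applies to some functions with $\sup_x\|\nabla F(x)-I\|\le\varepsilon$, for any $\varepsilon\in(0,1/3)$. For these functions, the iteration $x\mapsto x-F(x)$ converges globally with ratio at most $\varepsilon$. Newton's method converges globally with ratio at most $2\varepsilon/(1-\varepsilon)$, and q-superlinearly. The failure is thus caused by the updating itself.

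The next theorem shows that the iterates can also be thrown far from a zero after starting arbitrarily close to it.

**Theorem 5.2.** *Let $n\ge2$. For every $F$ in a residual subset of $X$, each zero $x^*$ has a nonsingular Jacobian and the following property. For every integer $j>\max\{1,\|x^*\|\}$ there is $r\in(0,1/j)$ such that every run with*

$$r/j\le\|x_0-x^*\|\le r,\qquad B_0=\nabla F(x_0) \tag{5.3}$$

*breaks down or has an iterate of norm greater than $j$.*

**Proof.** Let $\mathcal U_j$ consist of the functions with no zero on $\|x\|=j$ for which each zero in $\|x\|<j$ has an $r$ as stated, with $\nabla F$ nonsingular on $\|x-x^*\|\le r$.

A function in $\mathcal U_j$ has finitely many zeros in this ball. Under small perturbations they move continuously, and no others appear there. Compactness of the shells (5.3), continuity of finite runs, and Lemma 2.1 then show that $\mathcal U_j$ is open.

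For density, argue as in Theorem 5.1. We may assume that $F$ has no zero on $\|x\|=j$, since the image of this sphere is a null set, and that $F$ is affine and nonsingular near each zero inside it. Choose $r<1/j$ so that $F$ is affine within distance $3r$ of each such zero $x^*$. Every run with

$$r/(2j)\le\|x_0-x^*\|\le2r,\qquad B_0=\nabla F(x_0)=J \tag{5.4}$$

terminates at $x^*$ in one step, with $B_1=J$.

At each of these zeros insert the model of Theorem 3.1 at scale $t$, with $L=2j/t$. For small $t$, Lemma 2.2 gives $\|J^{-1}B^t-I\|\le2jt\rho/r\le\eta$. All runs (5.4) therefore break down or leave $\|x\|\le j$.

Each old zero is replaced by one nonsingular zero within distance $t\rho$. For small $t$, its shell (5.3) is contained in (5.4). Hence $F^t\in\mathcal U_j$, and density follows from (2.5). The intersection of the sets $\mathcal U_j$, $j\ge2$, is the required residual set. □

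The shell (5.3) occupies the fraction $1-j^{-n}$ of its ball. The restriction $n\ge2$ is necessary in both theorems. For $n=1$, Broyden's method is the secant method, which converges locally and superlinearly at every simple zero of a $C^1$ function.

## 6. Application to nonlinear complementarity problems

In this section we consider the problem

$$\text{NCP:}\qquad x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0.$$

Ip and Kyparisis [8] apply Broyden's method to either of the B-differentiable functions

$$F_{\min}(x)=\min(x,F(x)),\qquad F_{\rm Minty}(x)=F(x^+)+x^-,$$

where $x^+=\max(x,0)$ and $x^-=\min(x,0)$ componentwise.

Let $\mathcal P\subset X$ consist of the strongly monotone functions for which the unique solution $x^*$ of NCP has all components positive. Equivalently, the unique zero of $F$ is strictly positive. The set $\mathcal P$ is nonempty and open. Its members satisfy all the hypotheses of the local superlinear convergence theorems [8, Theorems 5.2 and 5.4], except possibly the Lipschitz continuity of $\nabla F$ at $x^*$.

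**Theorem 6.1.** *Let $n\ge2$. Fix a $\sigma$-finite Borel measure $\mu$ on the pairs $(x_0,B_0)$ and a positive sequence $a_k\to0$. For every $F$ in a residual subset of $\mathcal P$ and $\mu$-almost every $(x_0,B_0)$, neither the run for $F_{\min}$ nor the run for $F_{\rm Minty}$ terminates or converges with $\|x_k-x^*\|=O(a_k)$.*

**Proof.** Each reformulation is continuous and depends continuously on $F$ with respect to uniform convergence. The openness argument of Theorem 5.1 therefore applies, with $\beta=0$.

Each reformulation has $x^*$ as its only zero and coincides with $F$ near $x^*$. A small constant shift of $F$ ensures that $x_0\ne x^*$ for almost all data. The other changes in the density argument are uniformly small and supported in arbitrarily small balls about $x^*$. Making these changes in $F$ makes exactly the same changes in the reformulation. The density argument thus applies as well. Intersecting the two residual sets completes the proof. □

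Hence the Lipschitz hypothesis in [8, Theorems 4.1, 5.2 and 5.4] cannot be replaced by continuity, even if one asks only for r-linear convergence from a set of initial data of positive measure. Theorem 6.1 does not cover solutions with zero components. At such solutions the reformulations have a linear part that perturbations of $F$ cannot alter.
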